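# A sharp threshold for the curse of horizon under a location model for the treatment contrast

Claude

*Autonomous unpublished manuscript*

## Summary

Interactive Q-learning replaces the maximization in a two-stage treatment problem by an integral against a model for the distribution of the treatment contrast. We study when such a model makes problems with many stages tractable. There are $T$ binary treatments and one terminal outcome. Covariates enter through observed residuals that are independent across stages, and at each stage one residual, with continuous density $g$, modifies the effect of the current treatment only. The mean outcome is otherwise an unknown function of the whole history, with bounded effects and summable interactions. Let $\lambda$ bound the largest eigenvalue of the matrix of absolute interactions between treatments. For any sufficiently small fixed regret, the minimax number of patients is of exact order $T^2\log T$ if $2\lambda\max g\le1$, and is at least exponential in $T$ otherwise. The upper bound is attained by an adaptive trial that never regresses a maximized pseudo-outcome, whereas nonadaptive trials need exponentially many patients for every $\lambda>0$. The same threshold governs computation in a normal linear model with known coefficients, unless NP is contained in BPP.

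**Some key words:** Adaptive design; Dynamic treatment regime; Interactive Q-learning; Minimax sample size; Phase transition.

## 1. Introduction

A dynamic treatment regime assigns treatment at each of several stages according to the patient's history. Q-learning estimates an optimal regime by regressing maximized fitted values backwards in time, and these regressions are hard to specify. For two stages, Laber et al. (2014) proposed interactive Q-learning, or IQ-learning, which models the conditional distribution of the treatment contrast and integrates its absolute value. The integral is a smooth function of the mean contrast. We ask whether this smoothing survives repeated backward induction. The question matters in mobile health, where a patient may receive hundreds of treatment decisions (Klasnja et al., 2015).

General guarantees for this problem are exponential in the number of stages (Kearns et al., 2002; Murphy, 2005), a difficulty known as the curse of horizon. Polynomial guarantees typically require a Markov state and a correct low-dimensional model (Jin et al., 2020), as in recent work with exogenous covariates (Liang et al., 2026). Correct linear Q-functions are not enough when the number of treatments is allowed to grow (Weisz et al., 2021, 2022). Bounds on the distribution of the contrast near zero have mainly been used for inference with a fixed number of stages (Luedtke and van der Laan, 2016; Whitehouse et al., 2025).

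We show that the density of the contrast can decide whether the curse is present at all. In our model the covariate residuals are observed and independent across stages. One residual at each stage acts on the current treatment only, so that the contrast follows a location model at every stage. The rest of the outcome regression is nonparametric, with bounded effects and summable interactions, and its memory need not fade. If interactions between treatments have strength $\lambda$ and the residual density is $g$, the sample size needed for a small fixed regret jumps from order $T^2\log T$ to at least $e^{cT}$ as $2\lambda\max g$ passes one. The positive result uses randomizations whose results are concealed from later decisions. These turn the optimal contrasts into an approximate fixed point of ordinary regressions of the observed outcome.

Several ingredients come from other fields. Transient additive shocks are the basis of dynamic discrete choice models (Rust, 1987). For logistic shocks, our critical value is the mean-field threshold for multiple equilibria in Brock and Durlauf (2001). The contraction argument is in the tradition of Dobrushin (1968), and the closest result of that kind is due to Gamarnik et al. (2014), who solved static decision problems on networks with known random rewards. We also use the envelope theorem (Milgrom and Segal, 2002). Hiding an optimum in a random direction is a familiar device (Feige et al., 2011; Balkanski et al., 2017), and sharp computational thresholds are known for spin systems (Weitz, 2006; Sly, 2010; Sly and Sun, 2014). Our contribution is a trial design that reaches the critical value when decisions are sequential and the outcome regression is unknown, together with matching lower bounds.

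## 2. IQ-learning with many stages

### 2·1. Setup

At stage $t=1,\ldots,T$ we observe $X_t=(Z_t,W_t)\in[0,1]^p\times\mathbb R$ and then assign $A_t\in\{-1,1\}$. The $X_t$ are not affected by treatment. They may be the residuals of known location-scale models for clinical covariates that are affected by treatment, since covariates and residuals then carry the same information. Writing $A=(A_1,\ldots,A_T)$ and $Z=(Z_1,\ldots,Z_T)$, the outcome is

$$
Y=\frac1T\Big\{F(A,Z)+\sum_{t=1}^TA_tW_t\Big\}+e, \tag{1}
$$

where $F$ is an unknown measurable function and $e$ is an independent standard normal error. Larger outcomes are better.

Let $D_tF(a,z)$ be half the difference between the values of $F$ at $a_t=1$ and $a_t=-1$. The interaction matrix $J$ has entries

$$
J_{st}=\sup_{a,z}|D_sD_tF(a,z)|.
$$

It is symmetric and nonnegative with zero diagonal, so its largest eigenvalue equals its operator norm. In the following assumptions, $\bar g$, $\lambda$ and $B$ are positive constants that do not depend on $T$.

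**(A1)** The vectors $X_1,\ldots,X_T$ are independent. Given $Z_t$, the variable $W_t$ has a density bounded by $\bar g$, and $E|W_t|\le B$.

**(A2)** We have $|F|\le BT$, and for every $t$, $|D_tF|\le B$ and $\sum_sJ_{ts}\le B$. Moreover,
$$
|D_tF(a,z)-D_tF(a,z')|\le\sum_s\Lambda_{ts}\|z_s-z'_s\|_\infty
$$
for some $\Lambda_{ts}\ge0$ with $\sum_s\Lambda_{ts}\le B$.

**(A3)** The largest eigenvalue of $J$ is at most $\lambda$.

Neither $J$ nor $\Lambda$ is known. Interactions may be of any order and may link stages that are far apart. For example, a cumulative burden $F=Tf(T^{-1}\sum_ta_t)$ has $J_{st}\le\sup|f''|/T$.

A regime $\pi$ chooses $A_t$ as a function of $H_t=(X_1,A_1,\ldots,A_{t-1},X_t)$. Its regret is $\sup_{\pi'}E^{\pi'}(Y)-E^\pi(Y)$. A trial treats $n$ independent patients in turn and returns a regime $\hat\pi$. Each assignment may depend on the current history, on all data from earlier patients, and on external randomization. A trial is nonadaptive if its assignments make no use of outcomes, as in a conventional sequential multiple assignment randomized trial. We set $\operatorname{sgn}(0)=1$.

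### 2·2. The contrast function

Write the Q-functions as $Q_t(H_t,a)=\mu_t(H_t)+a\Delta_t(H_t)$. Since $W_t$ has no bearing on later stages, backward induction in (1) gives

$$
T\Delta_t(H_t)=m_t(A_1,\ldots,A_{t-1},Z_1,\ldots,Z_t)+W_t
$$

for some function $m_t$. If $W_t$ has density $g$ and is independent of $Z_t$, the location model of IQ-learning therefore holds at every stage, conditionally on the past and on $Z_t$. The corresponding integral and its curvature are

$$
G(m)=\int|m+w|\,g(w)\,dw,\qquad G''(m)=2g(-m). \tag{2}
$$

This suggests where a threshold should lie. An error in $m_t$ moves the mean treatment $G'(m_t)$ by at most $2\bar g$ times as much, and a change in the treatments moves the other treatment effects by at most $\lambda$ times as much. Two obstacles stand between this observation and a method. The function $m_t$ involves optimization over all later stages, and most treatment sequences will never be observed.

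### 2·3. Blinded IQ-learning

Fix $\gamma\in(0,1)$ and a positive integer $N$. Let $\mathcal U$ be the set of midpoints of the $N$ equal subintervals of $[-1,1]$. For each patient and stage, draw an independent variable $\xi_t$ that equals a symbol $*$ with probability $1-\gamma$ and is otherwise uniform on $\mathcal U$. Put $\omega_t=(X_t,\xi_t)$, and let $\mathcal G_t$ be generated by $(\omega_1,\ldots,\omega_{t-1},Z_t)$.

A *plan* $u$ consists of functions $u_t(\omega_1,\ldots,\omega_t)$ such that $u_t=\xi_t$ if $\xi_t\ne*$, and $u_t\in\{-1,1\}$ otherwise. It has *thresholds* $f_t$ if each $f_t$ is $\mathcal G_t$-measurable and $u_t=\operatorname{sgn}(W_t+f_t)$ whenever $\xi_t=*$.

To execute a plan, assign $A_t=1$ with probability $(1+u_t)/2$, using independent coins. Later decisions thus see the probability used at a randomized stage, but not the treatment given. Extend $F$ to $a\in[-1,1]^T$ by linear interpolation in each coordinate. Then $D_tF=\partial F/\partial a_t$, the bounds in Section 2·1 continue to hold, and the mean outcome under the plan is

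$$
\mathcal V(u)=T^{-1}E\Big\{F(u,Z)+\sum_tu_tW_t\Big\}.
$$

Define $R_t=0$ if $\xi_t=*$, and otherwise

$$
R_t=\frac{A_t}{\gamma(1+A_t\xi_t)}\Big(TY-\sum_sA_sW_s\Big).
$$

Given $(\omega_1,\ldots,\omega_T)$, the treatments are independent with means $u_s$. Hence

$$
E(R_t\mid\mathcal G_t)=E\{D_tF(u,Z)\mid\mathcal G_t,\ \xi_t\ne*\}=:m_t[u]. \tag{3}
$$

The algorithm uses $K$ cohorts of $n_0$ patients, and working models $\mathcal C_t(L_k)$ described in Section 2·4.

**BIQ1.** Let $u^0$ be the plan with zero thresholds.

**BIQ2.** For $k=1,\ldots,K$:

 a. treat a new cohort according to $u^{k-1}$;

 b. for each $t$, regress $R_t$ by least squares over $\mathcal C_t(L_k)$ to obtain $\hat m^k_t$;

 c. let $u^k$ be the plan with thresholds $\hat m^k_t$.

**BIQ3.** Draw $\xi_1,\ldots,\xi_T$ and the coins once. Return the regime $\hat\pi$ that executes $u^K$ with these values held fixed.

Every response in Step BIQ2b is an affine function of the observed outcome. Maximization enters only through the treatments given to the next cohort.

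### 2·4. Working models

Partition $[0,1]^p$ into cubes of side $1/N$, and let $[Z_t]$ be the centre of the cube containing $Z_t$. Let $\mathcal Y=\{jB/N:j=-N,\ldots,N\}$, and let $[W_t]$ record the signs of $W_t+y$ for $y\in\mathcal Y$. Define

$$
[\omega_t]=\begin{cases}([Z_t],*,[W_t]),&\xi_t=*,\\ ([Z_t],\xi_t),&\xi_t\ne*.\end{cases}
$$

The model $\mathcal C_t(L)$ consists of all $\mathcal Y$-valued functions of $[Z_t]$ and at most $L$ of $[\omega_1],\ldots,[\omega_{t-1}]$. We take

$$
L_0=0,\qquad L_k=N^2(2L_{k-1}+3)^2.
$$

Step BIQ2b is then best subset regression, with a subset size that does not depend on $T$. Each $u^k_t$ is a function of at most $L_k+1$ of the $[\omega_r]$. These working models are not assumed to be correct.

### 2·5. Sample size theory

Proofs are given in the Supplementary Material below.

**Theorem 1 (Attainability).** *Suppose that $2\lambda\bar g\le1$, and let $\epsilon>0$. There are $\gamma$, $K$, $N$ and $C$, depending only on $(\epsilon,\bar g,\lambda,B,p)$, with the following property. For every $T\ge2$ and every model (1) satisfying (A1)–(A3), blinded IQ-learning with $n_0=\lceil CT^2\log T\rceil$ has expected regret at most $\epsilon$. For fixed $\epsilon$ its running time is polynomial in $T$. If $2\lambda\bar g<1$, one may take $K=O\{\log(1/\epsilon)\}$.*

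The converse holds for each continuous residual density separately. Let $g$ be a continuous density with finite mean and with its maximum at zero; a shift of $W_t$ can be absorbed into $F$. Let $W$ have density $g$, and fix $p\ge1$, $\lambda>0$ and $B\ge2\lambda+4E|W|$. Let $\mathcal P_T$ be the class of models satisfying (A1)–(A3), with $\bar g=g(0)$, in which each $W_t$ has density $g$ and is independent of $Z_t$.

**Theorem 2 (Lower bounds).** *There are $c,\epsilon_0>0$, depending only on $(g,\lambda,B)$, such that the following hold for all large $T$. If a trial with $n$ patients has expected regret at most $\epsilon_0$ throughout $\mathcal P_T$, then*

1. *$n\ge cT^2\log T$;*
2. *$n\ge e^{cT}$ if $2\lambda g(0)>1$;*
3. *$n\ge e^{cT}$ if the trial is nonadaptive.*

Let $n(T,\epsilon)$ be the smallest size of a trial whose expected regret is at most $\epsilon$ throughout $\mathcal P_T$. The two theorems give our main result.

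**Corollary 1 (Sharp threshold).** *Fix $0<\epsilon\le\epsilon_0$. As $T\to\infty$,*

$$
n(T,\epsilon)\asymp T^2\log T\quad\text{if }\ 2\lambda g(0)\le1,\qquad\qquad n(T,\epsilon)\ge e^{cT}\quad\text{if }\ 2\lambda g(0)>1.
$$

*For normal residuals with standard deviation $\sigma$, the critical value is $\lambda=\sigma(\pi/2)^{1/2}$.*

*Remark 1.* Rescaling the residuals by $\sigma$ divides $g(0)$ by $\sigma$. Greater observed heterogeneity of the treatment effect can therefore move a problem from the exponential regime to the polynomial one. Theorem 1 uses no knowledge of $g$ beyond the bounds in (A1), and it allows the scale and shape of $W_t$ to depend on $Z_t$.

*Remark 2.* The results describe dependence on $T$ at a fixed accuracy. The constant $C$ from our proof grows extremely quickly as $\epsilon$ decreases, so the tuning in Section 2·4 is not a practical recommendation. Theorem 1 also relies on the residuals being observed and on $W_t$ not interacting with other treatments. It does not cover the estimation of covariate models, or a scale for $W_t$ that depends on earlier treatments.

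## 3. Computation in the normal linear model

A parametric model removes the statistical difficulty, but the regime must still be computed. Consider

$$
S_t=\sum_{s<t}\beta_{ts}A_s+W_t,\qquad Y=\frac1T\sum_tA_tS_t+e, \tag{4}
$$

where the covariate $S_t$ is observed before $A_t$ and the $W_t$ are independent standard normal variables. This is (1) with $F(a)=\sum_{s<t}\beta_{ts}a_sa_t$ and $J_{ts}=J_{st}=|\beta_{ts}|$. Every contrast is conditionally normal with constant variance.

Let $\mathcal L(\lambda)$ be the set of models (4), over all $T$, with rational coefficients and $\max_t\sum_sJ_{ts}\le\lambda$. An *$\epsilon$-planner* is a randomized polynomial-time algorithm that takes the coefficients and returns a regime, itself computable in polynomial time, with expected regret at most $\epsilon$. We allow algorithms to draw normal variables, since the polynomially many digits they read can be simulated with exponentially small error.

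**Theorem 3 (Computational threshold).**

1. *If $\lambda\le(\pi/2)^{1/2}$, then $\mathcal L(\lambda)$ has an $\epsilon$-planner for every fixed $\epsilon>0$.*
2. *If $\lambda>(\pi/2)^{1/2}$, there is an $\epsilon>0$ for which $\mathcal L(\lambda)$ has no $\epsilon$-planner, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Above the threshold, then, even perfect model building leaves an intractable problem. With logistic residuals, the optimal value in (4) would be proportional to the log partition function of an Ising model, which links Theorem 3 to Sly and Sun (2014). Our proof uses no such representation.

## Supplementary Material

### S1. Proof of Theorem 1

Let $u^*$ be the plan that maximizes $\mathcal V$, obtained by backward induction. We first show that it is nearly a fixed point of the regressions (3).

**Lemma 1.** *The plan $u^*$ has thresholds $m_t^*$ satisfying $|m_t^*|\le B$ and $|m_t^*-m_t[u^*]|\le2B/N$.*

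*Proof.* For $v_{\le t}\in[-1,1]^t$ and $z_{\le t}$, let $V_t(v_{\le t},z_{\le t})$ be the maximum of

$$
E\Big\{F(v_{\le t},u_{>t},z_{\le t},Z_{>t})+\sum_{s>t}u_sW_s\Big\} \tag{5}
$$

over plans for the stages after $t$, regarded as functions of $\omega_{t+1},\ldots,\omega_T$. By (1) and independence, this is the optimal continuation value whatever the values of $W_1,\ldots,W_t$. Backward induction therefore gives the thresholds

$$
m_t^*=\{q(1)-q(-1)\}/2,\qquad q(v)=V_t(u^*_{<t},v,Z_{\le t}).
$$

For a fixed continuation, (5) is affine in $v_t$, with slope $E(D_tF)\in[-B,B]$. Thus $q$ is convex and $B$-Lipschitz, which gives $|m_t^*|\le B$. The slope belonging to a continuation that is optimal at $v$ is a subgradient of $q$ at $v$. When $\xi_t=v\in\mathcal U$, the plan $u^*$ follows such a continuation. Hence

$$
E\{D_tF(u^*,Z)\mid\mathcal G_t,\ \xi_t=v\}
$$

is a subgradient of $q$ at $v$, and $m_t[u^*]$ is the average of these subgradients over $\mathcal U$.

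On the other hand, $m_t^*$ is the average of the slopes of the chords of $q$ over the $N$ subintervals. On each subinterval, both the chord slope and the midpoint subgradient lie between the right derivative at the left end and the left derivative at the right end. These $N$ ranges have total length at most $2B$. ∎

For $S\subseteq\{1,\ldots,T\}$, let $E_S$ denote expectation given that $\xi_s\ne*$ for all $s\in S$. For a plan $u$, define $d_j(u)\in\mathbb R^T$ by

$$
\{d_j(u)\}_t=\max_{|S|\le j}E_S|u_t-u_t^*|.
$$

These expectations are over a new patient, with any fitted functions held fixed.

**Lemma 2.** *Let $u$ be a plan. Let $u'$ have thresholds $f_t$ with $E|f_t-m_t[u]|\le\eta$ for all $t$. Then, coordinatewise,*

$$
d_j(u')\le2\bar g(1-\gamma)\,J\,d_{j+1}(u)+2\bar g(\gamma^{-j}\eta+2B/N)\,\mathbf 1.
$$

*Proof.* Fix $t$ and $S$ with $|S|\le j$. If $t\in S$, then $u'_t=u^*_t$ under $E_S$. Elements of $S$ larger than $t$ are irrelevant. We may therefore assume that $S\subseteq\{1,\ldots,t-1\}$, so that the conditioning event belongs to $\mathcal G_t$.

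The values $u_t'$ and $u_t^*$ differ only if $\xi_t=*$ and $-W_t$ lies between $f_t$ and $m_t^*$, and then they differ by two. By (A1),

$$
E_S|u'_t-u^*_t|\le2\bar g(1-\gamma)\,E_S|f_t-m_t^*|.
$$

The conditioning event has probability at least $\gamma^j$, so $E_S|f_t-m_t[u]|\le\gamma^{-j}\eta$. Since $\xi_t$ is independent of $\mathcal G_t$, (3) gives

$$
E_S\big|m_t[u]-m_t[u^*]\big|\le E_{S\cup\{t\}}\big|D_tF(u,Z)-D_tF(u^*,Z)\big|\le\sum_sJ_{ts}\{d_{j+1}(u)\}_s.
$$

Lemma 1 and the triangle inequality complete the proof. ∎

It remains to control the regression errors

$$
\eta_k=\max_t\big\{E(\hat m_t^k-m_t[u^{k-1}])^2\big\}^{1/2},
$$

which are random through the trial data.

**Lemma 3.** *Given $\gamma$, $K$ and $N$, there is a constant $C$, not depending on $T$, such that $n_0\ge CT^2\log T$ implies $E(\eta_k)\le4B/N$ for $k=1,\ldots,K$.*

*Proof.* Condition on the first $k-1$ cohorts, and write $u=u^{k-1}$ and $L=L_{k-1}$.

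We begin with the approximation error. Let

$$
h=E\{D_tF(u,[Z])\mid\mathcal G_t,\ \xi_t\ne*\}.
$$

By (A2), $|h-m_t[u]|\le B/N$. The integrand depends only on $[\omega_1],\ldots,[\omega_T]$, and $[\omega_t]$ omits $W_t$ when $\xi_t\neq *$. Thus $h$ is a function of the independent variables $[\omega_1],\ldots,[\omega_{t-1}],[Z_t]$.

Let $I_s$ be the set of at most $L+1$ indices on which $u_s$ depends. Changing $[\omega_r]$, for $r<t$, changes $h$ by at most

$$
b_r=\Lambda_{tr}+2\sum_{s:\,r\in I_s}J_{ts},\qquad\text{where}\quad\sum_rb_r\le B(2L+3).
$$

Let $I$ be the set of $r<t$ with $b_r>B/\{N^2(2L+3)\}$. Then $|I|\le L_k$, and the sum of $b_r^2$ over the other $r<t$ is at most $B^2/N^2$.

By the Efron–Stein inequality, a function of independent variables with bounded differences $b_r$ has variance at most $\sum b_r^2$ (Boucheron et al., 2013, Ch. 3). Hence $h$ is within $B/N$, in $L_2$, of its conditional mean given $[Z_t]$ and $([\omega_r])_{r\in I}$. Rounding that conditional mean to $\mathcal Y$ gives a member of $\mathcal C_t(L_k)$ within $3B/N$ of $m_t[u]$ in $L_2$.

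We turn to the estimation error. For $f\in\mathcal C_t(L_k)$, put $\ell_{t,f}=f^2-2R_tf$. By (3),

$$
E(\ell_{t,f})=E(f-m_t[u])^2-E(m_t[u]^2).
$$

Least squares minimizes the cohort average $E_{n_0}\ell_{t,f}$, so

$$
\eta_k^2\le9B^2/N^2+2\max_{t,f}|(E_{n_0}-E)\ell_{t,f}|. \tag{6}
$$

Since $1+A_t\xi_t\ge1/N$ at a randomized stage, $|R_t|\le NT(B+|e|)/\gamma$. Each centred $\ell_{t,f}$ is therefore sub-Gaussian with scale $O(T)$. There are at most $T^{L_k}$ subsets at each stage and a bounded number of functions for each subset, so the logarithm of the number of pairs $(t,f)$ is $O(\log T)$.

The sub-Gaussian maximal inequality (Boucheron et al., 2013, §2.5) bounds the expectation of the last term of (6) by $O\{T(\log T/n_0)^{1/2}\}$. For large $C$ this is at most $7B^2/N^2$, and then $E(\eta_k^2)\le16B^2/N^2$. ∎

*Proof of Theorem 1.* Let $\rho=2\lambda\bar g(1-\gamma)$, which is less than one, and let $r_k=T^{-1/2}\|d_{K-k}(u^k)\|_2$. Then $r_0\le2$. Lemma 2 and (A3) give

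$$
r_k\le\rho r_{k-1}+2\bar g(\gamma^{-K}\eta_k+2B/N),
$$

and so, by Lemma 3,

$$
E(r_K)\le2\rho^K+12\bar gBK\gamma^{-K}/N. \tag{7}
$$

The thresholds of $u^K$ and $u^*$ lie in $[-B,B]$, so these plans differ at stage $t$ only if $|W_t|\le B$. Together with $|D_tF|\le B$, this yields

$$
\mathcal V(u^*)-\mathcal V(u^K)\le\frac{2B}T\sum_tE|u_t^K-u_t^*|\le2Br_K. \tag{8}
$$

Next, express the treatments of an optimal regime as functions $a_t(X_1,\ldots,X_t)$, and consider the plan that uses $a_t$ whenever $\xi_t=*$. Because $\mathcal U$ is symmetric, $E(|u_t-a_t|\mid X_1,\ldots,X_T)=\gamma$. This plan loses at most $T^{-1}\sum_t\gamma(B+E|W_t|)\le2B\gamma$. Therefore

$$
\sup_\pi E^\pi(Y)-\mathcal V(u^*)\le2B\gamma. \tag{9}
$$

Averaged over the draw in Step BIQ3, the value of $\hat\pi$ is $\mathcal V(u^K)$. By (7)–(9), the expected regret is at most

$$
2B\gamma+4B\rho^K+24\bar gB^2K\gamma^{-K}/N.
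$$

Choose $\gamma$, then $K$, then $N$, to make each term at most $\epsilon/3$. If $2\lambda\bar g<1$, then $\rho\le2\lambda\bar g$ and $K=O\{\log(1/\epsilon)\}$ suffices.

Each regression can be computed by enumerating at most $T^{L_K}$ subsets and rounding cell means to $\mathcal Y$. This takes time polynomial in $T$. ∎

### S2. Proof of Theorem 2

Write $T_1=\lfloor T/2\rfloor$. Each part produces its own constants, and we take the smallest.

*Part 1.* Let the first coordinate of each $Z_t$ be uniform on $\{0,1\}$, let the other coordinates be zero, and put $\zeta_t=2Z_{t,1}-1$. With $b=B/2$, take

$$
F(a,z)=b\sum_{t>T_1}a_t\zeta_{j_t},
$$

where the unknown indices $j_t$ are drawn independently and uniformly from $\{1,\ldots,T_1\}$. Here $J=0$, and (A2) holds.

The regret is an average of $T$ nonnegative stagewise terms. For $t>T_1$, the term is

$$
E|W_t+b\zeta_{j_t}|-E^{\hat\pi}\{A_t(W_t+b\zeta_{j_t})\}\ \ge\ \Gamma-b\,E^{\hat\pi}(A_t\zeta_{j_t}),
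$$

where $\Gamma=E(b-|W|)_+>0$. Let

$$
\mathcal J_t=\{j\le T_1:E^{\hat\pi}(A_t\zeta_j)>\Gamma/(2b)\}.
$$

This set is determined by $\hat\pi$, and Bessel's inequality gives $|\mathcal J_t|\le4b^2/\Gamma^2$.

Fix the indices other than $j_t$, and compare the trial with one in which the $t$th term of $F$ is deleted. Each conditional outcome mean changes by $b/T$ in absolute value. By the chain rule, the Kullback–Leibler divergence between the two trials is $nb^2/(2T^2)$, even for an adaptive design.

In the comparison trial, $j_t\in\mathcal J_t$ has probability at most $4b^2/(\Gamma^2T_1)$. The data processing inequality therefore gives, in the original trial,

$$
\operatorname{pr}(j_t\in\mathcal J_t)\,\log\frac{\Gamma^2T_1}{4b^2}\le\frac{nb^2}{2T^2}+\log2 .
$$

If $n<cT^2\log T$ with $c$ small and $T$ large, this probability is at most $1/2$. The stagewise regret is at least $\Gamma/2$ when $j_t\notin\mathcal J_t$. The expected regret is thus at least $\Gamma/8$.

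*Part 2.* Let $x_0=E\{\operatorname{sgn}(W)\}$. For $\theta\in\{-1,1\}^T$ and $\tau>0$, define

$$
x_\theta(a)=\frac1T\sum_t\theta_t(a_t-x_0),\qquad F_\theta(a)=\frac{\lambda T}2\{x_\theta(a)-\tau\}_+^2 .
$$

On $[-1,1]^T$ this formula is bounded by $2\lambda T$. Its partial derivatives are bounded by $2\lambda$ and are $(\lambda/T)$-Lipschitz in each coordinate. Since $D_t$ is the average of the $t$th partial derivative along an edge of the cube, $|D_tF_\theta|\le2\lambda$ and $J_{st}\le\lambda/T$. The model therefore belongs to $\mathcal P_T$.

Consider the regime $A_t=\operatorname{sgn}(W_t+\theta_th)$. As $h\downarrow0$, for either sign of $\theta_t$,

$$
E\{\theta_t(A_t-x_0)\}=2g(0)h+o(h),\qquad E(A_tW_t)=E|W|-g(0)h^2+o(h^2).
$$

Take $\tau=h^2$. By Jensen's inequality, the value of this regime is at least

$$
E|W|+g(0)\{2\lambda g(0)-1\}h^2+o(h^2),
$$

uniformly in $T$ and $\theta$. Since $2\lambda g(0)>1$, we can fix $h$ so that the optimal value is at least $E|W|+c_0$, with $c_0>0$.

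Now draw $\theta$ uniformly, and regard a future patient treated by $\hat\pi$ as patient $n+1$. First run the trial with $F=0$. The $n+1$ treatment sequences are then independent of $\theta$. By Hoeffding's inequality, they all satisfy $x_\theta\le\tau$ except with probability at most $(n+1)e^{-\tau^2T/8}$.

When they all do, the run under $F_\theta$ with the same random inputs is identical, and $F_\theta$ vanishes for patient $n+1$. The mean value of $\hat\pi$ under $F_\theta$, averaged over $\theta$, is therefore at most

$$
E|W|+2\lambda(n+1)e^{-\tau^2T/8}.
$$

An expected regret of at most $c_0/2$ requires $n+1\ge c_0e^{\tau^2T/8}/(4\lambda)$.

*Part 3.* Let $b=4E|W|$. For $\theta\in\{-1,1\}^{T_1}$ and $\nu\in\{-1,0,1\}$, put

$$
x=\frac1T\sum_{t\le T_1}\theta_ta_t,\qquad\chi=\frac\lambda2\Big(x-\frac1{12}\Big)_+^2,\qquad F_{\theta,\nu}(a)=bTx+\nu\chi\sum_{t>T_1}a_t .
$$

Differentiating as in Part 2 gives $J_{st}\le\lambda/T$, $|D_tF|\le b+\lambda$ and $|F|\le(b+\lambda)T$. These models belong to $\mathcal P_T$.

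Let $v_\nu^*$ be the optimal value. For $\nu=0$ it is attained by $A_t=\operatorname{sgn}(W_t+b\theta_t)$ for $t\le T_1$, and $A_t=\operatorname{sgn}(W_t)$ afterwards. Markov's inequality gives $E(\theta_tA_t)\ge1/2$ for $t\le T_1$. Hence $E(x)\ge1/6$ and $E(\chi)\ge\lambda/288$.

For $\nu=\pm1$, keep the first $T_1$ rules and use $\operatorname{sgn}(W_t+\nu\chi)$ afterwards. Since $(|w+\chi|+|w-\chi|)/2=|w|+(\chi-|w|)_+$, Jensen's inequality gives

$$
\frac{v^*_1+v^*_{-1}}2-v_0^*\ \ge\ \frac12E\Big(\frac\lambda{288}-|W|\Big)_+=:c_1>0.
$$

The value of a fixed regime is affine in $\nu$. Every regime therefore has regret at least $c_1$ on average over $\nu=\pm1$.

Draw $\theta$ uniformly. In a nonadaptive trial the treatment sequences are independent of $\theta$. By Hoeffding's inequality, $\chi=0$ for every patient except with probability at most $ne^{-T/144}$. When this happens, the same random inputs give the same data, and the same $\hat\pi$, under $\nu=1$ and $\nu=-1$. The average regret is thus at least $c_1(1-ne^{-T/144})$. ∎

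### S3. Proof of Theorem 3

For Part 1, the residuals in (4) can be recovered from the known coefficients. Assumptions (A1)–(A3) hold with constant $Z_t$, $\bar g=(2\pi)^{-1/2}$ and $B=\max(\lambda,1)$. Simulating the trial in Theorem 1 gives a planner.

For Part 2 we use the following result: for some $\alpha>0$, it is NP-hard to find, in a graph with all degrees equal to three, a cut whose size is at least $1-\alpha$ times the maximum (Alimonti and Kann, 2000).

*A function with two optimal signs.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. With $G$ as in (2), define

$$
P(x)=\inf_h\{G(h)-hx\},\qquad x\in[-1,1].
$$

If $x=2\Phi(h)-1$, then

$$
P(x)=2\phi(h)=E\{W\operatorname{sgn}(W+h)\},\qquad P'(x)=-h.
$$

Thus $P$ is even and continuous, $P''(0)=-(\pi/2)^{1/2}$, and $P'(x)\to-\infty$ as $x\uparrow1$.

Fix a rational $\lambda_0$ with $(\pi/2)^{1/2}<\lambda_0<\lambda$, and let $\psi(x)=P(x)+\lambda_0x^2/2$. Zero is a strict local minimum of $\psi$, so the largest maximizer $x_*=2\Phi(h_*)-1$ lies in $(0,1)$. For any $\delta>0$, compactness gives a rational $\eta>0$ with $\lambda_0+3\eta\le\lambda$ and

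$$
\psi(x)+3\eta(|x|-x_*)_+\le\psi(x_*)+3\eta\delta\qquad(|x|\le1). \tag{10}
$$

*The reduction.* Take a graph with $k$ vertices, all of degree three, and edge set $\mathcal E$. Let

$$
U(x)=-\sum_{\{i,j\}\in\mathcal E}x_ix_j.
$$

On $\{-1,1\}^k$ this is twice the size of the cut minus $|\mathcal E|$. Let $U^*$ be its maximum there.

Give each vertex a block of $M$ stages, so that $T=kM$. Set $\beta_{ts}=\lambda_0/M$ within a block, $\beta_{ts}=-\eta/M$ between the blocks of adjacent vertices, and $\beta_{ts}=0$ otherwise. This model belongs to $\mathcal L(\lambda)$. Let $\bar a_i$ be the mean treatment in block $i$. Up to an additive constant, which does not affect regret,

$$
F(a)=M\Big\{\frac{\lambda_0}2\sum_i\bar a_i^2+\eta U(\bar a)\Big\}.
$$

Let $s\in\{-1,1\}^k$ attain $U^*$, and use $A_t=\operatorname{sgn}(W_t+s_ih_*)$ in block $i$. Independence and Jensen's inequality show that the optimal value is at least

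$$
\psi(x_*)+\eta x_*^2U^*/k. \tag{11}
$$

For an arbitrary regime and every $h$, we have $A_tW_t\le|W_t+h|-hA_t$. Averaging over block $i$ and minimizing over $h$ gives

$$
\frac1M\sum_tA_tW_t\le P(\bar A_i)+\sup_h\Big|\frac1M\sum_t|W_t+h|-G(h)\Big|.
$$

The supremum is at most $\int|\Phi_M-\Phi|$, where $\Phi_M$ is the empirical distribution function of the residuals in the block. Its expectation is at most $C_0M^{-1/2}$, with $C_0=\int\{\Phi(1-\Phi)\}^{1/2}<\infty$.

Let $y_i$ be $\bar A_i/x_*$ truncated to $[-1,1]$. The partial derivatives of $U$ are bounded by three on the cube, so

$$
U(\bar A)\le x_*^2U(y)+3\sum_i(|\bar A_i|-x_*)_+ .
$$

By (10), the value of the regime is at most

$$
\psi(x_*)+\eta x_*^2E\{U(y)\}/k+3\eta\delta+C_0M^{-1/2}. \tag{12}
$$

*Recovering a cut.* Suppose that an $\epsilon$-planner exists. Apply its regime to one simulated patient, and round $y$ to independent signs $\hat s_i$ with means $y_i$. Since $U$ is multilinear, (11) and (12) give

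$$
E\{U^*-U(\hat s)\}\le k\,\frac{\epsilon+3\eta\delta+C_0M^{-1/2}}{\eta x_*^2}.
$$

Choose $\delta$, then $\eta$, then $M$ and $\epsilon$, independently of the graph, so that the right side is at most $\alpha k/2$. The expected shortfall in the size of the cut is then at most $\alpha k/4$, while the maximum cut has at least $3k/4$ edges. By Markov's inequality, with probability at least $2/3$ the cut $\hat s$ has at least $1-\alpha$ times the maximum size. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
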